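# Local Probabilistic Labeling Needs Doubly Exponentially Many Labels in the Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

The SSRL-PL algorithm of Banijamali and Ghodsi gives each unlabeled point an RBF-weighted average of the labels of its $k$ nearest labeled neighbors, and then finds the linear map that maximizes HSIC. We determine what can be guaranteed about it from the number of labels $l$ and the dimension $d$ alone. The data lie in the unit ball, and the tuning is *local*: either $k/l$ or the bandwidth is below a small absolute constant.

For large $d$ and $l$, and at least $l$ unlabeled points, we construct a noiseless two-class distribution on which, with high probability, every local tuning loses at least $c\min\{1,2^{cd}/\sqrt{\log l}\}$ in root-HSIC. Conversely, a data-driven bandwidth has expected loss at most $2^{O(d)}/\sqrt{\log l}$ on every distribution. So for large $d$ and small $\alpha$, the best local tuning needs $\exp(2^{\Theta(d)}/\alpha^2)$ labels to guarantee loss $\alpha$. Discarding the unlabeled data needs only $O(1/\alpha^2)$.

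## 1 Introduction

A simple way to use unlabeled data is to copy labels from nearby labeled points and then run a supervised method. Banijamali and Ghodsi [1] apply this idea to representation learning. For a winner-take-all version of their algorithm, SSRL-PL, they bound the loss in root-HSIC by
$$\frac{2(2+\sqrt2)\,u}{n-1}\,P_e ,$$
where $u$ of the $n$ points are unlabeled and $P_e$ is the error of the assigned labels. They point out that the dimension does not appear in this bound.

The bound does not say how many labels are enough, because classification error has no distribution-free rate [2]. This does not rule out a rate for the representation. The representation depends on the labels only through one cross-covariance matrix, in which labeling errors may cancel. We ask how much cancellation the best tuning can secure.

**Prior Art:** With all labels present, the method is supervised PCA [3], which has a dimension-free $O(1/\sqrt l)$ guarantee [4]. Estimating a moment from nearest-neighbor labels is known as matching [5]. Sharpnack [6] proves its consistency without smoothness. Portier, Truquet and Yamane [7] obtain the rate $(k/l)^{1/d}+l^{-1/2}+u^{-1/2}$ under Lipschitz and density assumptions.

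On the negative side, a tree-indexed measure of Preiss makes the $k$-NN classifier inconsistent in Hilbert space [8, 9]. The tendency of central points, or hubs, to be neighbors of many others is studied in [10]. We know of no earlier distribution-free rate, upper or lower, for the best-tuned labeling.

**Contribution:** We show that the worst-case loss of SSRL-PL under its best local tuning is of order $\min\{1,2^{\Theta(d)}/\sqrt{\log l}\}$, for large $d$ and $l$ and for $u\ge l$.

The lower bound starts from the tree of Preiss and moves it to finite dimension by a coloring, as in Assouad's embedding [11]. The new ingredient is a martingale of labels that spreads a bias over all $\log l$ scales at once.

The upper bound shows that the biases cannot be made much larger, because those at different scales are almost orthogonal. It combines the covering argument of kernel regression [12] with the Schur test.

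## 2 Background: Loss in HSIC

Let $(x_i,y_i)$, $i\le n=l+u$, be iid. The point $x_i$ has law $\mu$ on the unit ball of $\mathbb R^d$, and $y_i$ is the indicator vector of one of $C$ classes. Only the first $l$ labels are observed. Let $X$ be the $d\times n$ data matrix, $H_n$ the centering matrix, and $Y_n$ the $n\times C$ matrix of true labels. For a $d\times p$ matrix $V$ with orthonormal columns, the empirical Hilbert-Schmidt Independence Criterion (HSIC) [13] is
$$f_X(V,Y)=\frac{1}{(n-1)^2}\|V^\top XH_nY\|_F^2 .$$

**Definition 1.** The loss of $V$ is $\Delta(V)=\max_{V'}\sqrt{f_X(V',Y_n)}-\sqrt{f_X(V,Y_n)}$.

This is the quantity bounded in [1]. Put $A=\frac1nXH_nY_n$. If $V$ maximizes $\|V^\top A'\|_F$ for some matrix $A'$, the triangle inequality argument of [1] gives
$$\Delta(V)\le 4\|A-A'\|_F. \tag{1}$$

Let $A_L$ be the analogue of $A$ for the labeled points alone. Both $A$ and $A_L$ are within $3/\sqrt l$ of the population cross-covariance in expected Frobenius norm. Hence the supervised solution, which uses $A'=A_L$, has expected loss at most $24/\sqrt l$.

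## 3 Algorithm

A *tuning* is a pair $\theta=(k,\sigma)$ with $1\le k\le l$ and $0<\sigma\le\infty$. For a point $z$, the weights $W_i(z)$ sum to one. They are proportional to $\exp(-|z-x_i|^2/\sigma^2)$ on the $k$ nearest labeled points and are zero elsewhere. SSRL-PL assigns to an unlabeled point $z$ the probabilistic label
$$\hat y_\theta(z)=\sum_{i\le l}W_i(z)\,y_i .$$
Let $Y_\theta$ be the completed label matrix and $A_\theta=\frac1nXH_nY_\theta$. The output $V_\theta$ is any maximizer of $f_X(V,Y_\theta)$.

**Definition 2.** A tuning is *local* if $\min\{k/l,\sigma\}\le c_0$, where $c_0\in(0,1)$ is an absolute constant fixed in the proof of Lemma 7.

Any sequence of tunings with $k/l\to0$ or $\sigma\to0$ is eventually local. A lower bound needs some restriction of this kind. The tuning $(l,\infty)$ gives every unlabeled point the mean label, so $A_\theta=\frac lnA_L$ and the unlabeled data are ignored.

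### 3.1 Bandwidth Selection

Let $J=\lceil(\log_2 l)/(2d)\rceil$. Run SSRL-PL with the local tunings $(l,c_02^{-j})$, $j=1,\dots,J$. Let $\hat\theta$ be the one among them that maximizes $\|V_\theta^\top A_L\|_F$.

## 4 Bounds on the Performance of Tuned SSRL-PL

All proofs are in the appendix. We begin with the lower bound.

**Theorem 1.** There are absolute constants $c>0$, $d_0$ and $l_0$ such that the following holds for $d\ge d_0$, $u\ge l\ge l_0$, $C=2$ and $p=1$.

(a) There is a distribution with Bayes error zero on which, with probability at least $1-l^{-1/2}$,
$$\Delta(V_\theta)\ \ge\ c\,\min\Big\{1,\frac{2^{cd}}{\sqrt{\log l}}\Big\}\qquad\text{for all local }\theta\text{ simultaneously.}$$

(b) For each single local tuning $\theta$, there is a distribution with Bayes error zero on which $\Delta(V_\theta)\ge c$ with probability at least $1-l^{-1/2}$.

Part (a) covers cross-validation over local tunings, and even a choice made after seeing the hidden labels. Both parts include $k=1$, where probabilistic and winner-take-all labels coincide.

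To see that (a) cannot be improved much, define
$$K_\sigma(z,x)=e^{-|z-x|^2/\sigma^2},\qquad Q_\sigma(z)=\int K_\sigma(z,x)\,d\mu(x),\qquad w_\sigma(x)=\int\frac{K_\sigma(z,x)}{Q_\sigma(z)}\,d\mu(z).$$
The function $w_\sigma(x)$ measures how heavily the label of $x$ is copied. Its mean is one, and its deviations from one bias the assigned labels.

**Lemma 2.** Let $\sigma_j=c_02^{-j}$. For every probability measure $\mu$ on the unit ball and every matrix-valued $\phi\in L^2(\mu)$,
$$\sum_{j\ge1}\Big\|\int\phi\,(w_{\sigma_j}-1)\,d\mu\Big\|_F^2\le 6\cdot13^{2d}\int\|\phi\|_F^2\,d\mu .$$

Thus, among $J$ bandwidths, one has bias of order $13^d/\sqrt J$.

**Theorem 3.** There is an absolute constant $C_0$ such that, for all $d$, $C$, $p\le d$, $l\ge2$, $u\ge 0$ and every distribution,
$$\mathbb E\,\Delta(V_{\hat\theta})\le \frac{C_0^{\,d}}{\sqrt{\log l}} .$$

No smoothness or density is assumed. By Theorem 1(b), a local tuning fixed in advance has no such guarantee when $d\ge d_0$. Solving the two bounds for $l$ gives the label complexity.

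**Corollary 4.** Let $d$ be sufficiently large and $\alpha$ sufficiently small, and take $C=2$, $p=1$, $u\ge l$. Let $l^*$ be the least number of labels from which on some rule for choosing a local tuning has expected loss at most $\alpha$ on every distribution. Then $\log l^*=2^{\Theta(d)}/\alpha^2$.

## 5 The Hard Example

We work in the ball of radius 8 and divide by 8 at the end. In these units a tuning is local if $k\le c_0l$ or $\sigma\le8c_0$.

### 5.1 Data Points

Let $m$ be a sufficiently large multiple of $10^4$, and set
$$\lambda=\tfrac{\sqrt3}{2},\quad T=100,\quad M=m^{T+1},\quad N=M/\lambda^2,\quad q=\lceil400\ln M\rceil .$$
For large $m$,
$$3q/m\le0.01,\qquad M^{50}\sum_{i\ge q}(i+1)\lambda^i\le0.01. \tag{2}$$

Let $\nu$ be the law of a sequence $\omega$ of independent uniform digits in $\{1,\dots,M\}$. Put $\delta_j=10^{-4}$ for $j\le T$ and $\delta_j=1/m$ for $j>T$. Call $\omega_j$ a *hub digit* if $\omega_j\le\delta_jM$. Let $\rho_j(\omega)=1/10$ for a hub digit and $\rho_j(\omega)=1$ otherwise, and let
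$$D_r(\omega)=\sum_{j\ge r}\lambda^{2j}\rho_j(\omega)^2 .$$
Two sequences *split at* $r$ if $r$ is the first position where they differ.

**Lemma 5.** There is a map $\omega\mapsto\xi(\omega)$ into dimension $O(\log m)$, with $|\xi|\le7$, such that $D=|\xi(\omega)-\xi(\omega')|^2$ satisfies
$$|D-D_r(\omega)-D_r(\omega')|\le0.01\lambda^{2r} \tag{3}$$
whenever $\omega,\omega'$ split at $r$. In particular,
$$0.07\lambda^{2r}\le D\le9\lambda^{2r}. \tag{4}$$

Let $\mu$ be the law of
$$x=(2s_1,\ 2s_2,\ \xi(\omega),\ 2\zeta),$$
where $s_1,s_2$ are uniform signs, $\omega\sim\nu$, and $\zeta$ is uniform on the unit sphere of $\mathbb R^3$, all independent. By Archimedes' theorem, the last block adds an independent uniform variable on $[0,16]$ to the squared distance from any fixed point of the support. This removes ties and smooths the boundaries of balls.

### 5.2 Labels

Fix a finite interval $\mathcal I$ of positive integers and put $\varepsilon=0.01\min\{1,\sqrt{m/|\mathcal I|}\}$. Define a martingale by $g_0=0$ and $g_i=g_{i-1}+\gamma_i$, where
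$$\gamma_i=\begin{cases}\varepsilon\,(\mathbf 1[\omega_i\text{ is a hub digit}]-\delta_i)&\text{if }i\in\mathcal I\text{ and }|g_{i-1}|\le1/4,\\0&\text{otherwise.}\end{cases}$$
Its final value $g$ satisfies $|g|\le1/2$. Encode the two classes as $y=\pm1$ and set
$$\mathbb E[y\mid x]=s_1g(\omega)+s_2\,\varepsilon/8. \tag{5}$$
The label noise is removed in the proof of Theorem 1.

The covariance of $x$ and $y$ points along the second axis. We will show that the assigned labels create a larger, spurious covariance along the first.

Call $\omega$ *safe* if $\max_i|g_i|\le1/8$. By the maximal inequality for martingales,
$$\nu(\text{not safe})\le64\varepsilon^2(0.01+|\mathcal I|/m)<0.01. \tag{6}$$

### 5.3 Bias at Every Scale

Fix $z$ in the support of $\mu$, with parameters $(s,\omega,\zeta)$. Primed parameters will belong to a second point $x'$. Let $B_z(t)=\{x':|x'-z|^2<t\}$, and let $\Phi_z(t)$ be the $\mu$-average of $s_1s_1'g(\omega')$ over this ball.

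Put $t_j=0.07\lambda^{2j}$. The *level* $j(t)$ equals $j\ge1$ if $t_{j+1}<t\le t_j$, and equals $0$ if $t_1<t\le\infty$. Call $(z,j)$ *good* if $\omega$ is safe and $\{j+1,\dots,j+q\}\subseteq\mathcal I$. Finally, put $\tau_z=D_1(\omega)+2\le5$ and $b=10^{-4T}/150$.

**Lemma 6.** Let $j=j(t)$.

(i) $M^{-21}N^{-j}\le\mu(B_z(t))\le N^{-j}$, and $\mu(B_z(\tau_z-1))\ge b$.

(ii) If $t\le\tau_z$, then $\Phi_z(t)\ge g_j(\omega)+\varepsilon\,(0.9\cdot\mathbf 1[(z,j)\text{ good}]-0.03)$.

(iii) If $t>\tau_z$, then $|\Phi_z(t)|\le20\varepsilon/b$.

Behind (ii) is the fact that almost every neighbor takes a hub digit soon after it splits from $\omega$. Next, each tuning acts as a mixture of balls whose levels are close to
$$j_\theta=\max\big\{\log_N(l/k),\ \min\{\log_Nl,\ \log_\lambda\sigma\}\big\}\in[0,\log_Nl].$$

**Lemma 7.** Let $l$ be large and $\theta$ local. For each $z$ in the support there is a probability measure $\pi_z$ on $(0,\infty]$ such that, for bounded $\varphi$,
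$$\mathbb E\sum_{i\le l}W_i(z)\varphi(x_i)=\int\Big(\frac1{\mu(B_z(t))}\int_{B_z(t)}\varphi\,d\mu\Big)\,\pi_z(dt).$$
Moreover, $\pi_z\{t:j(t)=j\}\le M^{50}\lambda^{|j-j_\theta|}$ and $\pi_z\{t>\tau_z\}\le b/2500$.

For $a=1,2$, let
$$S_a(\theta)=\frac1u\sum_{i>l}s_a(x_i)\,\hat y_\theta(x_i),\qquad\beta_a(\theta)=\mathbb E\,S_a(\theta).$$

**Lemma 8.** Let $l$ be large and $\theta$ local, and let $\mathcal I$ contain all positive integers within $2q$ of $j_\theta$. Under (5), $\beta_1(\theta)\ge3\varepsilon/4$ and $|\beta_2(\theta)|\le\varepsilon/8$.

**Lemma 9.** Let $l$ be large, $u\ge l$ and $m\le\ln l$. There is a finite set $\Theta$ of local tunings with the following property, for any conditional law of the labels $\pm1$. With probability at least $1-\frac12l^{-1/2}$, every local $\theta$ has a $\theta'\in\Theta$ such that
$$|S_a(\theta)-\beta_a(\theta')|\le l^{-1/20}\qquad(a=1,2).$$
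For any one fixed $\theta$, the same holds with $\theta'=\theta$.

## 6 Conclusion

Locally tuned SSRL-PL has a distribution-free guarantee, provided the tuning adapts to the data. In every sufficiently large fixed dimension, with $u\ge l$, its exact worst-case rate is $1/\sqrt{\log l}$. The worst-case number of labels is doubly exponential in the dimension, although the guarantee of [1] does not mention the dimension.

The results are asymptotic. Our constants $d_0$, $l_0$ and $1/c_0$ are very large, and the two exponents in $2^{\Theta(d)}$ differ. We have not treated the kernelized map or winner-take-all labels with $k>1$. It remains open whether the lower bound holds in the plane, and whether selecting $k$ alone, with uniform weights, attains the upper bound.

## A Proofs

### A.1 Lower Bound

**Proof of Lemma 5.** Color the nodes of the infinite $M$-ary tree greedily with $(M+1)^{2T+1}$ colors, so that distinct nodes within tree distance $2T$ get different colors. Assign to the colors unit vectors whose pairwise inner products are at most $10^{-5}$ in absolute value. By Hoeffding's inequality, normalized random sign vectors achieve this in dimension $O(\log m)$. Writing $v(\cdot)$ for the vector of a node, set
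$$\xi(\omega)=\sum_{j\ge1}\lambda^j\rho_j(\omega)\,v(\omega_1,\dots,\omega_j).$$
Then $|\xi|\le\lambda/(1-\lambda)<7$.

In $\xi(\omega)-\xi(\omega')$, the terms with $j<r$ cancel. The $2T$ terms with $r\le j<r+T$ have distinct colors, and their coefficients have absolute sum at most $15\lambda^r$. The remaining terms have total norm at most $15\lambda^{r+T}$. Expanding the square bounds the left side of (3) by
$$(225\cdot10^{-5}+700\lambda^T)\lambda^{2r}\le0.01\lambda^{2r}.$$
Since $0.04\lambda^{2r}\le D_r\le4\lambda^{2r}$, (4) follows. ∎

**Proof of Lemma 6.** For $t\le16$, points of $B_z(t)$ have $s'=s$. Integrating out $\zeta'$ gives
$$\mu(B_z(t))=Z/64,\qquad Z=\int(t-D)_+\,d\nu(\omega').$$
The conditional law $P_B$ of $\omega'$ on the ball has density $(t-D)_+/Z$ with respect to $\nu$.

By (4), every $\omega'$ in the ball shares its first $j$ digits with $\omega$. Every $\omega'$ that shares the first $j+20$ digits has $D\le9\lambda^{2j+42}\le t/2$. Therefore
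$$\tfrac t2M^{-j-20}\le Z\le tM^{-j}. \tag{7}$$
This gives the first claim of (i). For $j=0$ the upper bound is trivial, and for $t>16$ the lower bound follows by monotonicity.

*Hub digits dominate.* Among the $\omega'$ that split from $\omega$ at $r$, let $F_r$ be those with no hub digit in positions $r,\dots,r+T-1$. Let $G_r$ be those with only hub digits in these positions. By (3),
$$D\ge D_r(\omega)+3.9\lambda^{2r}\ \text{ on }F_r,\qquad D\le D_r(\omega)+0.1\lambda^{2r}\ \text{ on }G_r .$$
On $G_1$ we have $\tau_z-1-D\ge0.9$, and $\nu(G_1)\ge\frac12\,10^{-4T}$. This gives the second claim of (i).

Now let $t\le\tau_z$. Then $P_B(F_1)=0$. For $r\ge2$, points of $G_{r-1}$ satisfy
$$D\le D_r(\omega)+1.1\lambda^{2r-2}<D_r(\omega)+1.5\lambda^{2r},$$
so they are closer to $\omega$ than all points of $F_r$. Also
$$\nu(G_{r-1})\ge\tfrac12M^{2-r}m^{-T}=\tfrac m2M^{1-r}\ge\tfrac m2\,\nu(F_r).$$
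The density of $P_B$ is nonincreasing in $D$ and the sets $G_r$ are disjoint. Hence
$$P_B\Big(\bigcup_rF_r\Big)\le2/m. \tag{8}$$

*Proof of (ii).* On the ball, $s_1s_1'g(\omega')=g_j(\omega)+\sum_{i>j}\gamma_i(\omega')$.

First take $i>j+q$. On each cylinder of depth $i-1$, the increment $\gamma_i$ has mean zero and absolute value at most $\varepsilon$. On the same cylinder $\xi(\omega')$ varies by at most $3\lambda^i$, by (4). The function $(t-D)_+$ is $2\sqrt t$-Lipschitz in $\xi(\omega')$ and vanishes outside one cylinder of depth $j$. By (7),
$$|\mathbb E_B\gamma_i|\le6\sqrt t\,\lambda^i\varepsilon M^{-j}/Z\le M^{21}\varepsilon\lambda^{i-j}.$$
By (2), these terms total at most $0.01\varepsilon$.

Next take $j<i\le j+q$. The corresponding $\delta_i$ sum to at most $0.01+q/m\le0.02$. So these increments always sum to at least $-0.02\varepsilon$.

Suppose that $(z,j)$ is good, and let $r$ be the position at which $\omega'$ splits from $\omega$. By (7), $P_B(r>j+q-T)\le2M^{20+T-q}$. Together with (8), this shows that with $P_B$-probability at least $0.9$, the first hub digit of $\omega'$ at or after $r$ occurs at some $i\le j+q$. Then $i\in\mathcal I$ and
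$$|g_{i-1}(\omega')|\le|g_{r-1}(\omega)|+0.02\varepsilon\le1/4 .$$
On this event the increments sum to at least $\varepsilon-0.02\varepsilon$. This proves (ii).

*Proof of (iii).* Fix $s'$. The probability over $\zeta'$ that $x'\in B_z(t)$ is a $\frac1{16}$-Lipschitz function of $D$. Since $D\le9$, it is 1-Lipschitz in $\xi(\omega')$. The cylinder argument above gives
$$\Big|\int_{B_z(t)}s_1s_1'g(\omega')\,d\mu\Big|\le\sum_{i\ge1}3\lambda^i\varepsilon\le20\varepsilon .$$
Divide by $\mu(B_z(t))\ge b$. ∎

**Proof of Lemma 7.** Place one labeled point at squared distance $t$ from $z$ and draw the other $l-1$ from $\mu$. Let $\kappa(t)$ be $l$ times the expected weight of the placed point.

Moving that point closer cannot lower its weight, so $\kappa$ is nonincreasing. It is continuous because distances have no atoms. Write $\kappa(t)=\Lambda((t,\infty])$ for a finite measure $\Lambda$ on $(0,\infty]$, and put $\pi_z(dt)=\mu(B_z(t))\Lambda(dt)$. We have
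$$\mathbb E\sum_iW_i(z)\varphi(x_i)=\int\kappa(|x-z|^2)\varphi(x)\,d\mu(x),$$
so Fubini's theorem gives the stated identity. Taking $\varphi=1$ shows that $\pi_z$ is a probability measure.

Let $P_t=\mu(B_z(t))$, and let $R_t\sim\mathrm{Bin}(l-1,P_t)$ count the other labeled points in $B_z(t)$. We claim that
$$\kappa(0)\le e\big(l/k+\min\{l,1/P_{\sigma^2}\}\big), \tag{9}$$
$$\kappa(t)\le\frac4{lP_t^2}\quad\text{if }lP_t\ge2k, \tag{10}$$
$$\kappa(t)\le\frac8{lP_{t'}^2}+\frac2{P_{t'}}e^{-(t-t')/\sigma^2}\quad\text{if }0<t'<t. \tag{11}$$

- For (9), the weight at distance zero is at most $e/\min\{k,1+R_{\sigma^2}\}$. Now use $l\,\mathbb E(1+R_t)^{-1}\le1/P_t$.
- For (10), the weight is at most $\mathbf 1[R_t<k]/(1+R_t)$. Hence $\kappa(t)\le\Pr\{\mathrm{Bin}(l,P_t)\le k\}/P_t$, and Chebyshev's inequality applies.
- For (11), the weight is at most $\mathbf 1[R_{t'}=0]+2e^{-(t-t')/\sigma^2}/(1+R_{t'})$. Also $l(1-P)^{l-1}\le le^{-lP/2}\le8/(lP^2)$.

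By Lemma 6(i), level $j$ has $\pi_z$-mass at most $N^{-j}\kappa(t_{j+1})$. By (9), $\kappa(0)\le M^{22}N^{j_\theta}$, which settles the levels $j\ge j_\theta$. For $j_\theta-23<j<j_\theta$ the claimed bound exceeds one. So let $j\le j_\theta-23$, and recall that $l\ge N^{j_\theta}$.

If $j_\theta=\log_N(l/k)$, then $lP_{t_{j+1}}\ge kN^{22}M^{-21}\ge2k$. By (10), the mass is at most $4M^{42}N^{2+j-j_\theta}$.

Otherwise $\sigma\le\lambda^{j_\theta}$. Apply (11) with $t=t_{j+1}$ and $t'=t_{j+2}$, using $t-t'\ge0.01\lambda^{2j}$ and $e^{-x}\le1/x$. The mass is at most
$$8M^{42}N^{4+j-j_\theta}+200M^{21}N^2\lambda^{2(j_\theta-j)}.$$
In both cases it is at most $M^{50}\lambda^{j_\theta-j}$.

Finally, $\pi_z\{t>\tau_z\}\le\kappa(\tau_z)$. Choose $c_0\le b/2$ so small that $(2/b)\exp(-1/(64c_0^2))\le b/5000$. If $k\le c_0l$, apply (10). If $\sigma\le8c_0$, apply (11) with $t'=\tau_z-1$. Either way,
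$$\kappa(\tau_z)\le 8/(lb^2)+b/5000\le b/2500$$
for large $l$. ∎

**Proof of Lemma 8.** Draw a query $z\sim\mu$, and pick a labeled point $x'$ according to the weights $W_i(z)$. Reflection in the first coordinate preserves $\mu$ and all distances. Hence $\mathbb E[s_1s_2']=\mathbb E[s_2s_1'g(\omega')]=0$. By (5) and Lemma 7,
$$\beta_2=\frac\varepsilon8\,\mathbb E[s_2s_2'],\qquad\beta_1=\iint\Phi_z(t)\,\pi_z(dt)\,d\mu(z).$$
The bound on $\beta_2$ follows.

Now draw $t\sim\pi_z$, and put $j=j(t)$ and $j_*=\max\{0,\lfloor j_\theta\rfloor-q\}$. Lemma 7 and (2) give
$$\Pr\{|j-j_\theta|>q\}\le0.02,\qquad\mathbb E(j_*-j)_+\le0.01,\qquad\mathbb E(j-j_*)_+\le3q .$$
By the first bound and (6), $(z,j)$ is good with probability at least $0.97$.

The level $j$ need not be a stopping time, so we compare it with $j_*$. Since $-\delta_i\varepsilon\le\gamma_i\le\varepsilon$,
$$g_j(\omega)\ge g_{j_*}(\omega)-\varepsilon\big[(j_*-j)_++0.01+(j-j_*)_+/m\big].$$
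The level $j_*$ is deterministic, so $\mathbb Eg_{j_*}=0$. Thus $\mathbb Eg_j\ge-0.03\varepsilon$.

If $t>\tau_z$, then $j=0$. By Lemma 6(iii), the inequality of Lemma 6(ii) then fails by at most $21\varepsilon/b$. This event has probability at most $b/2500$. Altogether,
$$\beta_1\ge\varepsilon\,(-0.03+0.9\cdot0.97-0.03-0.01)\ge3\varepsilon/4 .\qquad∎$$

**Proof of Lemma 9.** *Variance.* Fix $\theta$. Let $F=\int s_a(z)\hat y_\theta(z)\,d\mu(z)$ be the mean of $S_a(\theta)$ given the labeled sample. Then $\operatorname{Var}S_a\le1/u+\operatorname{Var}F$.

Delete the first labeled point, and use $\min\{k,l-1\}$ neighbors. No other weight decreases, so $\hat y_\theta(z)$ changes by at most $2W_1(z)$. The Efron-Stein inequality gives
$$\operatorname{Var}F\le4l\;\mathbb E\Big(\int W_1\,d\mu\Big)^2 .$$

Condition on $x_1$ and put $t=|z-x_1|^2$. In the notation of the proof of Lemma 7, $W_1(z)\le(1+R_t)^{-1}$ and $\mathbb E(1+R_t)^{-2}\le2/(lP_t)^2$. By Lemma 6(i), $P_t\ge M^{-21}\mu(B_{x_1}(t))$. For $z\sim\mu$, the mass $\mu(B_{x_1}(t))$ is uniform on $[0,1]$. Minkowski's inequality now gives
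$$\Big\|\int W_1\,d\mu\Big\|_{L^2}\le\int_0^1\min\Big\{1,\frac{2M^{21}}{lv}\Big\}dv\le\frac{2M^{21}(1+\ln l)}l .$$
Since $M\le(\ln l)^{T+1}$, we obtain $\operatorname{Var}S_a\le l^{-0.95}$ for large $l$. Chebyshev's inequality proves the claim for one tuning.

*Discretization.* Let $h=l^{-1/10}$. Let $\Theta$ consist of the local tunings with $k$ of the form $\lceil(1+h)^i\rceil$ and $\sigma$ of the form $l^{-3}(1+h)^{i'}\le l$, for integers $i,i'\ge0$. Then $|\Theta|=O(l^{0.2}\ln^2l)$. We move a local $\theta$ into $\Theta$ in four steps, each of which preserves locality.

1. Round $k$ down to the grid. Weights are nonincreasing in the rank, so $\hat y$ changes by at most $2h$.
2. If $\sigma>l$, replace it by $l$. This changes $\hat y$ by $O(l^{-2})$.
3. If $\sigma<l^{-3}$, replace it by $l^{-3}$. Both values put all but $le^{-l^2}$ of the weight on the nearest neighbor, unless two squared distances from the query differ by at most $l^{-4}$. Squared distances have density at most $1/16$, so this exception has probability at most $l^{-2}$. By Markov's inequality, with probability at least $1-1/l$ it affects at most a fraction $1/l$ of the queries.
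4. Round $\sigma$ down to the grid. Write $W_i\propto e^{-E_i}$ on the $k$ neighbors, with $\min E_i=0$. Then $\sum W_iE_i$ is at most the entropy of the weights, hence at most $\ln l$. So $|\partial\hat y/\partial\ln\sigma|=2|\operatorname{Cov}_W(y,E)|\le4\ln l$, and $\hat y$ changes by at most $4h\ln l$.

In total $S_a$ changes by $O(h\ln l)$. By Chebyshev's inequality and a union bound, $|S_a-\beta_a|\le h$ throughout $\Theta$, except with probability $O(l^{-0.55}\ln^2l)$. ∎

**Proof of Theorem 1.** *Parameters.* Let $m$ be the largest multiple of $10^4$ not exceeding $\min\{2^{c_1d},\ln l\}$. For a small absolute $c_1$ and large $d_0,l_0$, the example fits in $\mathbb R^d$ and $m$ is large enough for the lemmas.

For (a), take $\mathcal I=\{1,\dots,\lceil\log_Nl\rceil+2q\}$. Lemma 8 then applies to every local tuning. Also $|\mathcal I|\le\ln l$, so
$$\varepsilon\ge\tfrac1{150}\min\big\{1,\ 2^{c_1d/2}/\sqrt{\ln l}\big\}.$$
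For (b), let $\mathcal I$ be the positive integers within $2q$ of $j_\theta$. Then $|\mathcal I|\le m$ and $\varepsilon=0.01$.

In both cases $l^{-1/20}=o(\varepsilon)$. Here and below, $o(\cdot)$ refers to $l\to\infty$, uniformly in $d$, $u$ and $\theta$.

*Removing the noise.* Let $\eta(x)$ be the right side of (5). For $L>\max\mathcal I$, set $y=1$ if
$$\sum_{i\ge1}(\omega_{L+i}-1)M^{-i}\le\frac{1+\eta(x)}2,$$
and $y=-1$ otherwise. By (4), $\xi$ is injective, so $y$ is a function of $x$.

The conditional mean of $y$ given $(s,\zeta,\omega_1,\dots,\omega_L)$ is $\eta$. By martingale convergence, $y\to\eta$ weakly in $L^2(\mu)$ as $L\to\infty$.

Consider the quantities $\mathbb Ey$, $\mathbb E[xy]$ and $\beta_a(\theta')$, with $\theta'\in\Theta$ in (a) and $\theta'=\theta$ in (b). They are finitely many integrals of $\mathbb E[y\mid x]$ against bounded functions. Fix $L$ so large that each is within $1/l$ of its value under (5).

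*The loss.* Let $\mathbf a=\frac1n\sum_i(x_i-\bar x)y_i$, and let $\mathbf a_\theta$ be the same vector computed from the completed labels. For two classes and $p=1$,
$$\Delta(V)=\frac n{(n-1)\sqrt2}\big(|\mathbf a|-|V^\top\mathbf a|\big),$$
and $V_\theta=\pm\mathbf a_\theta/|\mathbf a_\theta|$ whenever $\mathbf a_\theta\neq0$.

Under (5), $\mathbb Ey=0$ and $\mathbb E[xy]=\frac\varepsilon4\mathbf e_2$, where $\mathbf e_2$ is the second coordinate vector. By Chebyshev's inequality, the empirical means of $x$, $y$ and $xy$, over the labeled points and over all points, are within $l^{-1/10}$ of their expectations except with probability $O(l^{-0.8})$.

Combine this with Lemmas 8 and 9, and with $u/n\ge1/2$. With probability at least $1-l^{-1/2}$, for all the tunings in question,
$$\mathbf a=\tfrac\varepsilon4\mathbf e_2+o(\varepsilon),$$
$$(\mathbf a_\theta)_1=\tfrac{2u}nS_1(\theta)+o(\varepsilon)\ge\tfrac{3\varepsilon}4-o(\varepsilon),$$
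$$|(\mathbf a_\theta)_2|\le\tfrac ln\cdot\tfrac\varepsilon4+\tfrac{2u}n|S_2(\theta)|+o(\varepsilon)\le\tfrac\varepsilon4+o(\varepsilon).$$
Hence $|V_\theta^\top\mathbf e_2|\le\frac13+o(1)$, and $\Delta(V_\theta)\ge\varepsilon/(6\sqrt2)-o(\varepsilon)$. After dividing all points by 8, the loss is at least $\varepsilon/100$. ∎

### A.2 Upper Bound

In this part $\mu$ is arbitrary, the data lie in the unit ball, and labels are indicator vectors. Write $\Gamma=13^d$.

**Proof of Lemma 2.** Partition $\mathbb R^d$ into cubes of side $\sigma$. If $z$ lies in the cube $U$, then $Q_\sigma(z)\ge e^{-d}\mu(U)$. Summing over the cubes one coordinate at a time gives, for every $x$,
$$\int\frac{e^{-|z-x|^2/(2\sigma^2)}}{Q_\sigma(z)}\,d\mu(z)\le e^d\Big(1+2\sum_{i\ge0}e^{-i^2/2}\Big)^d\le\Gamma .$$
Since $re^{-r^2}\le e^{-r^2/2}$, it follows that
$$|\nabla w_\sigma|\le\frac{2\Gamma}\sigma,\qquad\iint|z-x|\,\frac{K_\sigma(z,x)}{Q_\sigma(z)}\,d\mu(z)\,d\mu(x)\le\Gamma\sigma. \tag{12}$$

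For $\sigma'\le\sigma$, using $\int w_{\sigma'}\,d\mu=1$,
$$\int(w_{\sigma'}-1)(w_\sigma-1)\,d\mu=\iint\frac{K_{\sigma'}(z,x)}{Q_{\sigma'}(z)}\big(w_\sigma(x)-w_\sigma(z)\big)\,d\mu(z)\,d\mu(x).$$
By (12), this is at most $2\Gamma^2\sigma'/\sigma$ in absolute value.

So the Gram matrix of the functions $w_{\sigma_j}-1$ has entries bounded by $2\Gamma^22^{-|i-j|}$. By the Schur test its operator norm is at most $6\Gamma^2$. This is the claim for scalar $\phi$. Summing over the entries of $\phi$ gives the general case. ∎

**Proof of Theorem 3.** Fix $\theta=(l,\sigma)$ with $\sigma\le1$. Let $x_0=\mathbb Ex$ and $\eta(x)=\mathbb E[y\mid x]$, and put
$$\phi(x)=(x-x_0)\eta(x)^\top,\qquad\eta_\sigma(z)=\frac1{Q_\sigma(z)}\int K_\sigma(z,x)\eta(x)\,d\mu(x).$$

*Unlabeled sample.* We have $A_\theta-A=\frac1n\sum_{i>l}(x_i-\bar x)(\hat y_\theta(x_i)-y_i)^\top$. Replacing $\bar x$ by $x_0$ costs at most $\sqrt{2/n}$ in expectation. Given the labeled sample, the summands are then iid with norm at most $2\sqrt2$. Hence
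$$\mathbb E\|A_\theta-A\|_F\le\mathbb E\Big\|\int(z-x_0)(\hat y_\theta(z)-\eta(z))^\top d\mu(z)\Big\|_F+\frac5{\sqrt n}.$$

*Labeled sample.* Write $\hat y_\theta(z)-\eta_\sigma(z)=U_1/U_0$, where
$$U_1=\frac{\sum_{i\le l}K_\sigma(z,x_i)(y_i-\eta_\sigma(z))}{lQ_\sigma(z)},\qquad U_0=\frac{\sum_{i\le l}K_\sigma(z,x_i)}{lQ_\sigma(z)} .$$
Then $\mathbb E|U_1|^2\le2/(lQ_\sigma(z))$ and $\mathbb E(U_0-1)^2\le1/(lQ_\sigma(z))$. Since $|U_1/U_0|\le\sqrt2$, we have $|U_1/U_0|\le|U_1|+\sqrt2\,|1-U_0|$.

At most $(4/\sigma)^d$ of the cubes of side $\sigma$ meet the unit ball, so $\int Q_\sigma^{-1}d\mu\le(11/\sigma)^d$. By the Cauchy-Schwarz inequality,
$$\mathbb E\int|\hat y_\theta-\eta_\sigma|\,d\mu\le3\sqrt{(11/\sigma)^d/l}.$$

*Bias.* By (12), the matrix $\int(z-x_0)\eta_\sigma(z)^\top d\mu(z)$ is within $\Gamma\sigma$ of $\int\phi\,w_\sigma\,d\mu$. Combining the three steps,
$$\mathbb E\|A_\theta-A\|_F\le\Big\|\int\phi\,(w_\sigma-1)\,d\mu\Big\|_F+\Gamma\sigma+6\sqrt{(11/\sigma)^d/l}+\frac5{\sqrt l}.$$

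Average this over $\sigma=c_02^{-j}$, $j\le J$, and apply Lemma 2 with $\|\phi\|_F\le2$. Some tuning $\theta$ in the list satisfies
$$\mathbb E\|A_\theta-A\|_F\le\frac{6\Gamma}{\sqrt J}+6\Big(\frac{22}{c_0}\Big)^{d/2}l^{-1/4}+\frac5{\sqrt l}\le\frac{2^{O(d)}}{\sqrt{\log l}} .$$

*Selection.* By the definition of $\hat\theta$ and the triangle inequality, $\Delta(V_{\hat\theta})\le\Delta(V_\theta)+4\|A-A_L\|_F$. The last term has expectation at most $24/\sqrt l$. Applying (1) to $V_\theta$ completes the proof. ∎
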